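# How far linear images of evenly convex sets are from being evenly convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna and Rodríguez proved that the evenly convex hull satisfies $A(\operatorname{eco}X)\subset\operatorname{eco}AX$ for every linear map $A$, and that the inclusion can be strict. We measure the difference between the two sets when $A$ maps $\mathbb R^n$ onto $\mathbb R^k$, $2\le k\le n-1$. For each $n\ge3$ we construct one bounded evenly convex set for which this difference has infinite $(k-2)$-dimensional Hausdorff measure for *every* such map. Conversely, for every set and almost every map, that measure is $\sigma$-finite. When $k\geq 3$, the difference can have dimension $k-1$ for a dense set of maps. As an application, we add equations $Ax=z$ to a consistent linear system containing strict inequalities. For almost every $A$, two vectors of multipliers suffice to certify inconsistency, whereas one vector may be insufficient for every $A$.

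**AMS classification:** 52A20; 15A39; 90C34; 28A78.

**Keywords:** evenly convex hull; strict inequalities; linear images; Hausdorff measure; existence theorems.

## 1. Introduction

The solution set of a linear system in $\mathbb R^n$,

$$\sigma=\{a_t'x>b_t,\ t\in S;\ \ a_t'x\ge b_t,\ t\in W;\ \ a_t'x=b_t,\ t\in E\},\tag{1.1}$$

with arbitrary index sets, is an intersection of open halfspaces. Such sets are called evenly convex [10], and $\operatorname{eco}X$ denotes the smallest of them containing $X$. Goberna and Rodríguez [12] characterized the consistency of (1.1) by means of this hull and developed a calculus for it. Their rule for a linear map $A:\mathbb R^n\to\mathbb R^k$ is

$$A(\operatorname{eco}X)\subset\operatorname{eco}AX\tag{1.2}$$

[12, Proposition 2.4], and their rule for sums follows from it. We call

$$D(X,A):=(\operatorname{eco}AX)\setminus A(\operatorname{eco}X)$$

the *defect* of $X$ under $A$. Our first aim is to determine how close to an equality (1.2) can be brought by a favourable choice of $A$. Our second aim is to translate the answer into existence theorems for linear systems.

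The defect is empty if $A$ is injective or has rank at most one, so we consider surjective maps with $2\le k\le n-1$. The defect lies in the relative boundary of $\operatorname{conv}AX$, and hence its Hausdorff dimension never exceeds $k-1$.

In two classical situations the defect disappears. If $X$ is the solution set of a finite system, then so is $AX$, by Fourier elimination [16]. If $X$ is closed and convex, then $AX$ is closed for an open dense set of maps of full measure. This theorem of Dinh and Pham [6] extends work of Borwein and Moors [4] on cones. On the other hand, [12, Example 2.2], which is based on [11], gives one set and one map with nonempty defect. Further information on projections of evenly convex sets can be found in [15] and [8]. We know of no previous estimate of the size of the defect for generic maps.

By analogy with the closed case, one might expect a small perturbation of $A$ to restore equality in (1.2). Table 1 compares what actually happens with the results just mentioned.

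| Reference | Set $X$ | Maps $A$ | $D(X,A)$ |
|---|---|---|---|
| [16] | solution set of a finite system | all | empty |
| [4], [6] | closed convex | almost all | empty |
| [11], [12] | one evenly convex set | one | nonempty |
| Theorem 2.1 | arbitrary | almost all | $\sigma$-finite $(k-2)$-measure |
| Theorem 3.1 | one bounded evenly convex set | all | infinite $(k-2)$-measure |

*Table 1. The defect for maps from $\mathbb R^n$ onto $\mathbb R^k$, $2\le k\le n-1$.*

The closest measure estimates concern shadow boundaries of convex bodies. Their generic finiteness was studied by Steenaerts [19] and by Jottrand, Larman and Mani (see [14]), and Gruber and Sorger [13] found shadow boundaries of infinite measure. The shadow boundary associated with $A$ is mapped onto the whole boundary of the image, so it only yields the exponent $k-1$ for the defect. Lemma 2.2 gains one more dimension. Its proof uses Minty's parametrization of monotone graphs [17], in the spirit of the estimates for singular sets in [2] and [1].

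Section 2 proves the upper bound and applies it to sums. Section 3 constructs the example that attains it for all maps at once. Section 4 deals with multipliers for systems containing equations.

We write $\mathcal H^d$ for the $d$-dimensional Hausdorff measure ($\mathcal H^0$ counts points) and $\dim_H$ for the Hausdorff dimension. Linear maps are identified with matrices, and "almost every" refers to Lebesgue measure. The normal cone of a closed convex set $K$ at $x\in K$ is $N_K(x)=\{u\mid u'(p-x)\le0\ \ \forall p\in K\}$. It is monotone:

$$(x-\tilde x)'(u-\tilde u)\ge0\quad\text{if }u\in N_K(x),\ \tilde u\in N_K(\tilde x).\tag{1.3}$$

The definition of the hull gives

$$x\notin\operatorname{eco}X\iff\text{there exists }w\text{ with }w'(p-x)<0\text{ for all }p\in X.\tag{1.4}$$

By (1.2), $D(X,A)=D(\operatorname{eco}X,A)$. We shall need three known results.

**Proposition 1.1** ([6]). *If $K\subset\mathbb R^n$ is closed and convex, then $AK$ is closed for almost every $A\in\mathbb R^{k\times n}$.*

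**Proposition 1.2** (Eilenberg's inequality, [9, 2.10.25]). *If $f:\mathbb R^{m+d}\to\mathbb R^m$, $d\ge0$, is locally Lipschitz, then, for almost every $a\in\mathbb R^m$, the set $f^{-1}(a)$ has finite $\mathcal H^d$-measure in every ball.*

**Proposition 1.3** ([7], [20]; see [18, Section 2.3]). *Let $K\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $1\le k\le n-1$. For almost every $A\in\mathbb R^{k\times n}$, each boundary point of $AK$ has exactly one preimage in $K$.*

## 2. The defect of a generic image

Given a closed convex set $K\subset\mathbb R^n$, let $Q(K)$ be the set of quadruples $(x,u,y,w)$ such that

$$x,y\in K,\qquad u\in N_K(x)\cap N_K(y),\qquad w\in N_K(x),\qquad w'(y-x)<0.$$

Let $R(K)$ be the set of the corresponding pairs $(x,u)$.

**Lemma 2.1.** *Let $X$ be evenly convex, let $K=\operatorname{cl}X$, and assume that $AK$ is closed. For each $z\in D(X,A)$ there exist $x\in K\setminus X$ and $v\ne0_k$ such that $z=Ax$ and $(x,A'v)\in R(K)$.*

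**Proof.** Since $\operatorname{eco}AX\subset AK$ and $z\notin AX$, we have $z=Ax$ with $x\in K\setminus X$. Separating $z$ from the convex set $AX$, we obtain $v\neq0_k$ with $v'Ap\le v'z$ for all $p\in X$. As $z\in\operatorname{eco}AX$, (1.4) shows that equality holds at some $y\in X$. Thus $A'v\in N_K(x)\cap N_K(y)$. Finally, (1.4) applied to $x\notin X$ gives $w\in N_K(x)$ with $w'(y-x)<0$. $\square$

The graph of $N_K$ has dimension $n$. The next lemma shows that its subset $R(K)$ is smaller.

**Lemma 2.2.** *The set $R(K)$ is covered by the ranges of countably many Lipschitz maps from $\mathbb R^{n-1}$ to $\mathbb R^n\times\mathbb R^n$.*

**Proof.** By the Lindelöf property, it suffices to find, for each $(x^0,u^0,y^0,w^0)\in Q(K)$, a neighbourhood in $Q(K)$ whose pairs $(x,u)$ lie in one such range.

Since $\lambda:=(w^0)'(x^0-y^0)>0$, there is an invertible matrix $M$ which maps $x^0-y^0$ to the last basis vector $e_n$ and maps $(w^0)^\perp$ onto $e_n^\perp$. The linear isomorphism

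$$(x,u,y,w)\mapsto\big(Mx,\ (M')^{-1}u,\ My,\ \lambda^{-1}(M')^{-1}w\big)$$

takes $Q(K)$ onto $Q(MK)$. Hence we can assume that $x^0-y^0=w^0=e_n$. Consider the neighbourhood given by

$$\|x-x^0\|<\tfrac18,\qquad\|x-y-e_n\|<\tfrac14,\qquad\|w-e_n\|<\tfrac14 .$$

Take two quadruples $(x,u,y,w)$ and $(\tilde x,\tilde u,\tilde y,\tilde w)$ in it, and put $\xi=x-\tilde x$ and $\eta=u-\tilde u$. Then $\|\xi\|<\frac14$. From $w'\xi\ge0\ge\tilde w'\xi$ we get

$$|\xi_n|\le\tfrac14\|\xi\|.\tag{2.1}$$

By (1.3), $(y-\tilde x)'\eta\ge0$ and $(x-\tilde y)'\eta\ge0$. Therefore

$$(x-y)'\eta\le\xi'\eta\le\tfrac14\|\eta\|,\qquad(\tilde x-\tilde y)'\eta\ge-\xi'\eta\ge-\tfrac14\|\eta\|.$$

Both $x-y$ and $\tilde x-\tilde y$ are within $\frac14$ of $e_n$, so

$$|\eta_n|\le\tfrac12\|\eta\|.\tag{2.2}$$

Let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the last coordinate. Using $\xi'\eta\ge0$, (2.1), (2.2) and the Cauchy–Schwarz inequality, we obtain

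$$\|\Pi(\xi+\eta)\|^2=\|\xi+\eta\|^2-(\xi_n+\eta_n)^2\ge\tfrac{11}{16}\big(\|\xi\|^2+\|\eta\|^2\big).$$

Thus, on this neighbourhood, $(x,u)$ is a Lipschitz function of $\Pi(x+u)$. This function extends, coordinate by coordinate, to a Lipschitz map on $\mathbb R^{n-1}$. $\square$

**Theorem 2.1.** *Let $X\subset\mathbb R^n$ be any nonempty set, and let $2\le k\le n-1$. For almost every $A\in\mathbb R^{k\times n}$, the defect $D(X,A)$ is covered by countably many sets of finite $\mathcal H^{k-2}$-measure.*

**Proof.** We can assume that $X$ is evenly convex. Let $K=\operatorname{cl}X$.

Choose one of the maps $(\varphi,\psi):\mathbb R^{n-1}\to\mathbb R^n\times\mathbb R^n$ of Lemma 2.2, an index $i\le k$ and a sign $\epsilon=\pm1$. Define

$$f:\mathbb R^{n-1}\times\mathbb R^{k-1}\times(\mathbb R^n)^{k-1}\to\mathbb R^{k\times n}$$

by letting $f\big(s,(v_j)_{j\ne i},(r_j)_{j\ne i}\big)$ be the matrix with rows $r_j'$, $j\neq i$, and with $i$-th row

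$$\epsilon\Big(\psi(s)-\sum_{j\ne i}v_jr_j\Big)'.$$

There are countably many such maps $f$. Each is locally Lipschitz, and its domain has dimension $kn+k-2$. By Propositions 1.1 and 1.2, for almost every $A$ the set $AK$ is closed and all the fibres $f^{-1}(A)$ have $\sigma$-finite $\mathcal H^{k-2}$-measure.

Fix such an $A$. Given $z\in D(X,A)$, take $x$ and $v$ as in Lemma 2.1. Multiplying $v$ by a positive scalar, we can assume that $v_i=\epsilon\in\{-1,1\}$ for some $i$. Moreover, $(x,A'v)=(\varphi(s),\psi(s))$ for one of our maps and some $s$. If $r_j'$ are the rows of $A$, then

$$\big(s,(v_j)_{j\ne i},(r_j)_{j\ne i}\big)\in f^{-1}(A)\qquad\text{and}\qquad z=A\varphi(s).$$

Hence $D(X,A)$ is covered by Lipschitz images of the countably many fibres $f^{-1}(A)$. $\square$

The rule for sums [12, Corollary 2.1] can be sharpened in the same way.

**Corollary 2.1.** *Let $X,Y\subset\mathbb R^n$ be nonempty, $n\ge2$. For almost every $B\in\mathbb R^{n\times n}$, the set*

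$$\operatorname{eco}(X+BY)\setminus(\operatorname{eco}X+B\operatorname{eco}Y)\tag{2.3}$$

*has $\sigma$-finite $\mathcal H^{n-2}$-measure.*

**Proof.** Apply Theorem 2.1 to $X\times Y\subset\mathbb R^{2n}$ with $k=n$. By Fubini's theorem there is an invertible $M$ such that its conclusion holds for the block matrix $(M\ \ MB)$ for almost every $B$. Since $\operatorname{eco}(X\times Y)=\operatorname{eco}X\times\operatorname{eco}Y$ [12, Proposition 2.3], the defect under this matrix is the image of (2.3) by $M$. $\square$

The exponent in Corollary 2.1 cannot be lowered.

**Example 2.1.** Let $X$ be the closed unit ball, let $Y=\,]0_n,e_n]$, and assume that $d:=Be_n\ne0_n$. A unit vector $x\perp d$ does not belong to $X+BY$. The only supporting hyperplane of $\operatorname{cl}(X+BY)$ at $x$ is the one tangent to the ball, and it contains $x+d\in X+BY$. So (2.3) contains an $(n-2)$-dimensional sphere.

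## 3. A set with large defect under every map

In this section $n\ge3$. We denote by $\mathbb S$ the unit sphere of $\mathbb R^n$, and by $C(u,\rho)=\{p\in\mathbb S\mid u'p\ge\cos\rho\}$ the closed cap with centre $u\in\mathbb S$ and radius $\rho$.

A matrix $A\in\mathbb R^{k\times n}$ of rank $k$ is the orthogonal projection onto its row space $L$, followed by an isomorphism from $L$ onto $\mathbb R^k$. It is therefore enough to study $D(X,P)\subset L$, where $P$ always denotes the orthogonal projection onto the subspace $L$ under discussion.

Given a compact set $\Sigma\subset\mathbb S$ with at least two points, put

$$X_\Sigma:=\{x\in\operatorname{conv}\Sigma\mid\|x\|<1\}.$$

This set is evenly convex, being the intersection of a closed convex set and an open ball.

**Lemma 3.1.** *Let $u\in L$, and assume that $p\mapsto u'p$ attains its maximum on $\Sigma$ at exactly two points $x$ and $y$, with $Px\ne Py$. Then $x$ is the only preimage of $Px$ in $\operatorname{conv}\Sigma$. Moreover, $Px\in D(X_\Sigma,P)$ unless there exists $w\in L$ such that*

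$$w'(p-x)<0\quad\text{for all }p\in\Sigma\setminus\{x\}.\tag{3.1}$$

**Proof.** If $p\in\operatorname{conv}\Sigma$ and $Pp=Px$, then $u'p=u'x$. Hence $p\in[x,y]$, and so $p=x$. In particular, $Px\notin PX_\Sigma$.

If $Px\notin\operatorname{eco}PX_\Sigma$, then (1.4) gives $w\in L$ with $w'(q-x)<0$ for all $q\in X_\Sigma$. Taking $q=(p+x)/2$, with $p\in\Sigma\setminus\{x\}$, we get (3.1). $\square$

We shall prescribe $\Sigma$ independently on the following regions.

**Lemma 3.2.** *There is a sequence $U_1,U_2,\ldots$ of pairwise disjoint open subsets of $\mathbb S$, each of which meets every two-dimensional linear subspace.*

**Proof.** Let $h(x)=\sum_{i=1}^nx_i^{2i-1}$, and consider a great circle $x(\tau)=a\cos\tau+b\sin\tau$. If $i$ is the last index with $(a_i,b_i)\ne(0,0)$, then $h(x(\tau))$ is a trigonometric polynomial of degree exactly $2i-1$. So $h$ does not vanish identically on any great circle.

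By compactness, there is $\delta>0$ such that $\max|h|\ge\delta$ on every great circle. Since $h$ is odd, it takes all the values in $[-\delta,\delta]$ on each of them. Put

$$U_j=\Big\{x\in\mathbb S\ \Big|\ \frac{\delta}{j+1}<h(x)<\frac{\delta}{j}\Big\}.\qquad\square$$

Fix unit vectors $c_1,\ldots,c_{n+1}$, any $n$ of which are linearly independent, and write $\theta_i(x)=\arccos c_i'x$ for $x\in\mathbb S$.

**Lemma 3.3.** *There exist a finite set $\Theta_0\subset\,]0,\pi[$ and $\rho_0>0$ with the following property. For each subspace $L$ with $2\le\dim L\le n-1$, there are $i\le n+1$ and $u\in L\cap\mathbb S$ such that*

$$c_i\notin L,\qquad Pc_i\notin\operatorname{span}\{u\},\qquad\theta_i(u)\in\Theta_0,\qquad C(u,\rho_0)\subset U_i.$$

**Proof.** Fix $L$, of dimension $k$. At most $k$ of the vectors $c_i$ lie in $L$, and at most $n-k$ lie in $L^\perp$. Hence some $c_i$ lies in neither. By Lemma 3.2, $L\cap U_i$ is a nonempty open subset of $L\cap\mathbb S$, so it contains a point $u$ with $Pc_i\notin\operatorname{span}\{u\}$. Put $\alpha=\theta_i(u)\in\,]0,\pi[$.

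The point $u$ is not critical for $\theta_i$ on $L\cap\mathbb S$. Thus there is a closed arc $J\subset L\cap\mathbb S$ through $u$ at whose endpoints $\theta_i-\alpha$ has opposite signs. If $J$ and $\rho>0$ are small, then $Pc_i\notin\operatorname{span}\{p\}$ and $C(p,\rho)\subset U_i$ for all $p\in J$.

These conditions, as well as $c_i\notin L$, persist when $L$ and $J$ are moved by a rotation close to the identity. By the intermediate value theorem, the same $i$, $\alpha$ and $\rho$ therefore serve for all subspaces near $L$. Finitely many such neighbourhoods cover the Grassmannians in question. Let $\Theta_0$ consist of their angles $\alpha$, and let $\rho_0$ be the least of their radii $\rho$. $\square$

Inside $U_i$, the set $\Sigma$ will be a union of parallels around the axis $c_i$. The next lemma shows that a gap between two parallels produces points of the defect.

**Lemma 3.4.** *Let $i\le n+1$, and assume that*

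$$\Sigma\cap U_i=\{p\in U_i\mid\theta_i(p)\in\Theta\},\tag{3.2}$$

*where $\Theta\subset\,]0,\pi[$ and $\Theta\cap[\alpha-\rho,\alpha+\rho]=\{\alpha-\rho,\alpha+\rho\}$, with $\rho>0$. Let $u\in L\cap\mathbb S$ and suppose that*

$$c_i\notin L,\qquad Pc_i\notin\operatorname{span}\{u\},\qquad\theta_i(u)=\alpha,\qquad C(u,\rho)\subset U_i.$$

*Then the point*

$$z=\frac{\sin(\alpha+\rho)}{\sin\alpha}\,u-\frac{\sin\rho}{\sin\alpha}\,Pc_i\tag{3.3}$$

*belongs to $D(X_\Sigma,P)$. It has a unique preimage in $\operatorname{conv}\Sigma$, which lies on the parallel $\theta_i=\alpha+\rho$.*

**Proof.** Write $c=c_i$ and $u=(\cos\alpha)c+(\sin\alpha)m$, where $m\perp c$ is a unit vector. If $p\in\Sigma\cap C(u,\rho)$, then $\theta_i(p)\in\Theta$, and so

$$u'p\le\cos(\theta_i(p)-\alpha)\le\cos\rho .$$

Equality holds throughout only at the two points

$$x^\pm=\cos(\alpha\pm\rho)\,c+\sin(\alpha\pm\rho)\,m=\frac{\sin(\alpha\pm\rho)\,u\mp(\sin\rho)\,c}{\sin\alpha},$$

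both of which belong to $\Sigma$. Outside $C(u,\rho)$ we have $u'p<\cos\rho$. Hence $x^+$ and $x^-$ are the only maximizers of $u'p$ on $\Sigma$. Their difference is a nonzero multiple of $(\cos\alpha)u-c$, so $Px^+\ne Px^-$. Also, $Px^+=z$.

By Lemma 3.1, it remains to exclude a vector $w\in L$ satisfying (3.1) at $x^+$. The parallel $\theta_i=\alpha+\rho$ is contained in $\Sigma$ near $x^+$, so $w'p$ would have a local maximum on it at $x^+$. The Lagrange multiplier rule then gives

$$w\in\operatorname{span}\{c,x^+\}=\operatorname{span}\{c,u\}.$$

Since $u,w\in L$ and $c\notin L$, the vector $w$ is a multiple of $u$. But then $w'(x^--x^+)=0$, contrary to (3.1). $\square$

**Theorem 3.1.** *Let $n\ge3$, and let $\mathcal A$ be a countable (possibly empty) family of linear maps from $\mathbb R^n$ onto spaces $\mathbb R^k$ with $3\le k\le n-1$. There exists a bounded evenly convex set $X\subset\mathbb R^n$ such that:*

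(i) *$\mathcal H^{k-2}(D(X,A))=+\infty$ for every $k\in\{2,\ldots,n-1\}$ and every $A\in\mathbb R^{k\times n}$ of rank $k$;*

(ii) *$\dim_HD(X,A)=k-1$ for every $A\in\mathcal A$ of rank $k$.*

**Proof.** We first define $\Sigma$. Take $\varepsilon>0$ such that $]\alpha,\alpha+\varepsilon]\subset\,]0,\pi[\,\setminus\Theta_0$ for all $\alpha\in\Theta_0$, and consider the compact set

$$\Theta=\Theta_0\cup\{\alpha+2^{-l}\varepsilon\mid\alpha\in\Theta_0,\ l=1,2,\ldots\}.$$

For $i\le n+1$, define $\Sigma\cap U_i$ by (3.2).

Now let $L$ be the row space of the $j$-th member of $\mathcal A$, and let $k=\dim L$. Choose $u^0\in L\cap U_{n+1+j}$ and $\rho\in\,]0,\pi/4[$ with $C(u^0,2\rho)\subset U_{n+1+j}$. Choose also unit vectors $e\in L\cap(u^0)^\perp$ and $\omega\in L^\perp$. The set

$$V=C(u^0,\rho)\cap L\cap e^\perp$$

is bi-Lipschitz equivalent to $[0,1]^{k-2}$.

There is a continuous function $g:V\to[0,\frac12]$ whose graph has Hausdorff dimension $k-1$. Indeed, continuous functions of one variable can have graphs of dimension arbitrarily close to 2 [3]. Joining rescaled copies of them gives a graph of dimension 2, and we then add $k-3$ variables on which the function does not depend. For $s\in V$, put

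$$x(s)=(\cos\rho)s+(\sin\rho)\Big(g(s)e+\sqrt{1-g(s)^2}\,\omega\Big),\qquad y(s)=(\cos\rho)s+(\sin\rho)e .$$

These points lie in $C(u^0,2\rho)$. We define $\Sigma\cap U_{n+1+j}$ to be the compact set $x(V)\cup y(V)$.

Finally, let $\Sigma$ contain all the points of $\mathbb S$ outside the regions used so far. Then $\mathbb S\setminus\Sigma$ is open, so $\Sigma$ is compact. We take $X=X_\Sigma$.

(i) Let $L$ be any subspace of dimension $k\in\{2,\ldots,n-1\}$. Take $i$ and a point $\bar u$ as in Lemma 3.3, and put $\alpha=\theta_i(\bar u)$. There is an open neighbourhood $N$ of $\bar u$ in $L\cap\mathbb S$ such that $Pc_i\notin\operatorname{span}\{u\}$ and $C(u,\rho_0/2)\subset U_i$ for all $u\in N$. For $l\ge1$, let

$$\rho_l=2^{-l-2}\varepsilon,\qquad\alpha_l=\alpha+3\rho_l,\qquad N_l=\{u\in N\mid\theta_i(u)=\alpha_l\}.$$

The numbers $\alpha_l\pm\rho_l$ are consecutive elements of $\Theta$. So, for large $l$, Lemma 3.4 applies to every $u\in N_l$. By (3.3), $D(X,P)$ contains a homothetic copy $Z_l$ of $N_l$, and the ratio of the homothety tends to 1. The Borel sets $Z_l$ are pairwise disjoint, because their unique preimages lie on different parallels.

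The set $N_l$ is the part in $N$ of the sphere $\{u\in L\cap\mathbb S\mid(Pc_i)'u=\cos\alpha_l\}$. These $(k-2)$-dimensional spheres converge to a sphere through $\bar u$, whose radius is positive since $Pc_i\notin\operatorname{span}\{\bar u\}$. Hence $\liminf_l\mathcal H^{k-2}(N_l)>0$. For $k=2$, this says that $N_l\ne\emptyset$ for large $l$. Summing the measures of the sets $Z_l$, we obtain $\mathcal H^{k-2}(D(X,P))=+\infty$.

(ii) We return to the notation used above for the $j$-th member of $\mathcal A$. Let $s\in V$. Every point $p\in\Sigma\setminus U_{n+1+j}$ satisfies $s'p<\cos\rho$, whereas

$$s'x(\tilde s)=s'y(\tilde s)=(\cos\rho)\,s'\tilde s\quad\text{for all }\tilde s\in V.$$

Thus $x(s)$ and $y(s)$ are the only maximizers of $s'p$ on $\Sigma$. Furthermore,

$$z(s):=Px(s)=(\cos\rho)s+(\sin\rho)g(s)e\ne Py(s).$$

Assume that $z(s)\notin D(X,P)$. Lemma 3.1 gives $w\in L$ satisfying (3.1) at $x(s)$. Taking $p=y(s)$, we get $w'e<0$. Taking $p=x(\tilde s)$, we get

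$$(\cos\rho)\,w'(\tilde s-s)+(\sin\rho)(w'e)\big(g(\tilde s)-g(s)\big)\le0 .$$

Consequently, for some positive integer $l$, the point $s$ belongs to

$$V_l:=\{s\in V\mid g(\tilde s)-g(s)\ge-l\|\tilde s-s\|\ \text{ for all }\tilde s\in V\}.$$

The function $g$ is Lipschitz on $V_l$, so $\dim_Hz(V_l)\le k-2$. On the other hand, $z(V)$ is bi-Lipschitz equivalent to the graph of $g$, which has dimension $k-1$. Since $D(X,P)\supset z(V)\setminus\bigcup_lz(V_l)$, we conclude that $\dim_HD(X,P)\ge k-1$. The opposite inequality always holds. $\square$

By (i), a linear image of this set is evenly convex only when the map is injective or has rank at most one. It also follows that, in Theorem 2.1, the exponent $k-2$ cannot be lowered and "$\sigma$-finite" cannot be replaced by "finite", even if a single good map is all that is required.

Taking $\mathcal A$ dense in (ii), we see that for $k\ge3$ the conclusion of Theorem 2.1 need not hold on any nonempty open set of maps. We do not determine the largest possible Hausdorff dimension of the exceptional set of maps.

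If positive measure is enough, the example can be chosen semialgebraic.

**Corollary 3.1.** *For each $n\ge3$ there exists a bounded semialgebraic evenly convex set $X\subset\mathbb R^n$ such that $\mathcal H^{k-2}(D(X,A))>0$ for every $A\in\mathbb R^{k\times n}$ of rank $k$, $2\le k\le n-1$.*

**Proof.** Take $\rho\in\,]0,\rho_0/2[$ such that the intervals $[\alpha-\rho,\alpha+\rho]$, $\alpha\in\Theta_0$, are pairwise disjoint and contained in $]0,\pi[$. Repeat the construction with $\mathcal A=\emptyset$ and with the finite set $\Theta=\{\alpha\pm\rho\mid\alpha\in\Theta_0\}$. Then $\Sigma$ is semialgebraic, and so is $X_\Sigma$, by the theorems of Carathéodory and Tarski–Seidenberg.

With $N$ and $\alpha$ as in the proof of (i), Lemma 3.4 shows that the defect contains a homothetic copy of $\{u\in N\mid\theta_i(u)=\alpha\}$. This is a nonempty open subset of a $(k-2)$-dimensional sphere. $\square$

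## 4. Existence of multipliers

Let $\sigma$ be a consistent system of the form (1.1), with solution set $X$, and let

$$\sigma(A,z):=\sigma\cup\{Ax=z\}.$$

We call $v\in\mathbb R^k$ a *multiplier* for $\sigma(A,z)$ if $v'Ax>v'z$ is a consequence of $\sigma$. A multiplier certifies that $\sigma(A,z)$ is inconsistent. When $\sigma$ is finite, every inconsistent system $\sigma(A,z)$ has one [16].

In general, $\sigma(A,z)$ is inconsistent exactly when $z\notin AX$. By (1.4), it has a multiplier exactly when $z\notin\operatorname{eco}AX$. Hence

$$D(X,A)=\{z\mid\sigma(A,z)\text{ is inconsistent and has no multiplier}\}.\tag{4.1}$$

For almost every $A$, one step of facial reduction in the sense of [5] handles these right-hand sides.

**Theorem 4.1.** *Let $\sigma$ be consistent and let $2\le k\le n-1$. For almost every $A\in\mathbb R^{k\times n}$ the following statements hold:*

(i) *For all $z$ outside a set of $\sigma$-finite $\mathcal H^{k-2}$-measure, $\sigma(A,z)$ is inconsistent if and only if it has a multiplier.*

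(ii) *For all $z\in\mathbb R^k$, $\sigma(A,z)$ is inconsistent if and only if there exist $v_1,v_2\in\mathbb R^k$ such that $v_1'Ax\ge v_1'z$ is a consequence of $\sigma$ and $v_2'Ax>v_2'z$ is a consequence of $\sigma\cup\{v_1'Ax=v_1'z\}$.*

**Proof.** (i) This follows from (4.1) and Theorem 2.1.

(ii) Sufficiency is clear. To prove necessity, let $K=\operatorname{cl}X$ and let $\mathbb B$ be the closed unit ball. For almost every $A$, the rank of $A$ is $k$, the set $AK$ is closed, and the conclusion of Proposition 1.3 holds for all the nonempty sets $K_j=(K\cap j\mathbb B)+\mathbb B$, $j\in\mathbb N$. Fix such an $A$, and let $\sigma(A,z)$ be inconsistent.

If there is a multiplier, take it as $v_2$, with $v_1=0_k$. Otherwise $z\in D(X,A)$, and Lemma 2.1 gives $\bar x\in K\setminus X$ and $v\ne0_k$ such that $z=A\bar x$ and $u:=A'v\in N_K(\bar x)$. We can assume that $\|u\|=1$. Put

$$v_1=-v,\qquad F=\{x\in K\mid u'x=u'\bar x\}.$$

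Then $v_1'Ax\ge v_1'z$ on $X$, with equality exactly on $X\cap F$.

We claim that $A$ is injective on $F$. Let $x,y\in F$ with $Ax=Ay$. For large $j$, both $x+u$ and $y+u$ maximize $u'p$ on $K_j$. Their common image is therefore a boundary point of $AK_j$, whence $x=y$.

As $F$ is convex, $A$ is also injective on $H:=\operatorname{span}(F-\bar x)$. Since $\bar x\notin X$, there is $w$ with $w'(x-\bar x)>0$ for all $x\in X$. Choose $v_2$ such that $v_2'Ap=w'p$ for all $p\in H$. Then

$$v_2'(Ax-z)=w'(x-\bar x)>0\quad\text{for all }x\in X\cap F.\qquad\square$$

The next result shows that neither the exponent in (i) nor the number of vectors in (ii) can be reduced. It also bears on the two necessary conditions for consistency in [12, Corollary 3.1(i)]. With equations written as pairs of weak inequalities, these conditions say the following:

(a) The relaxed system, obtained by replacing $>$ with $\ge$, is consistent.

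(b) No finite nonnegative combination of the constraints, with positive weight on some strict inequality, is the inequality $0_n'x>0$.

An inconsistent system satisfying both is given in [12, Example 3.1].

**Proposition 4.1.** *Let $\sigma$ be any linear system whose solution set is the set $X$ of Theorem 3.1, and let $A\in\mathbb R^{k\times n}$ have rank $k$, $2\le k\le n-1$. For a set of right-hand sides $z$ of infinite $\mathcal H^{k-2}$-measure, $\sigma(A,z)$ is inconsistent, has no multiplier, and satisfies* (a) *and* (b).

**Proof.** Let $z\in D(X,A)$. The first two properties are given by (4.1). Since $X$ is bounded, $z\in A(\operatorname{cl}X)$, and this proves (a). Suppose that (b) fails, and let $-v$ be the vector of weights of the equations $Ax=z$ in the offending combination. The constraints of $\sigma$ then combine to give $v'Ax>v'z$, so $v$ is a multiplier, a contradiction. The assertion on the measure is Theorem 3.1(i). $\square$

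Thus the gap between (a)–(b) and consistency, which [12, Theorem 3.1] closes by means of the evenly convex hull, cannot be avoided by choosing the matrix $A$ well or by adding redundant constraints to $\sigma$.
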